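# Local rates and the question of finite termination for a modified PRP conjugate gradient algorithm in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal point method solves a solvable polyhedral convex problem in finitely many steps. It has order at least $\nu=1/(q-1)$ when the objective grows like the $q$th power of the distance to the solution set, $1<q<2$. The modified Polak–Ribière–Polyak (PRP) algorithm of Yuan and Wei adds a conjugate gradient correction to the proximal step, and we determine what remains of these two properties. We assume exact proximal points, a first trial step equal to the regularization parameter, and line search parameters with $\sigma<1/2$ or $\rho\ge1/3$. Under growth of order $q\in[1,2)$, every infinite run converges Q-superlinearly with error at most $3^{-k^2/2+o(k^2)}$, and this bound is attained in the plane. If the minimizer is unique and $q>1$, the worst-case R-order is exactly $(1+\sqrt{4\nu-3})/2$, which is less than $\nu$. Finite termination holds for all polyhedral functions on $\Re^n$ with an $m$-dimensional solution set, from all starting points, if and only if $m\le1$ or $n\le2$.

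**Keywords** Nonsmooth convex minimization · Conjugate gradient · Weak sharp minima · Finite termination · Superlinear convergence

**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction

Let $f:\Re^n\to\Re$ be convex, and suppose that

$$\min_{x\in\Re^n}f(x)\tag{1.1}$$

has a nonempty solution set $S$ and optimal value $f^*$. For $\lambda>0$, the Moreau–Yosida regularization

$$F(x)=\min_{z\in\Re^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{1.2}$$

is differentiable and has the same minimizers as $f$. The point $p(x)$ attaining the minimum in (1.2) is the proximal point of $x$. The gradient method for $F$ with steplength $\lambda$ is the proximal point method $x_{k+1}=p(x_k)$.

The local behavior of that method is well understood. We say that $f$ has *growth of order $q$* if there are $\mu,\delta>0$ with

$$f(x)-f^*\ge\mu\,\mathrm{dist}(x,S)^q\quad\text{whenever }\mathrm{dist}(x,S)\le\delta.\tag{1.3}$$

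The case $q=1$ is that of weak sharp minima, and it includes every polyhedral $f$ [1]. Finite termination was proved by Rockafellar [9] for polyhedral functions and for a unique sharp minimizer, and by Ferris [2] for weak sharp minima. For $1<q<2$ the order of convergence is at least $\nu=1/(q-1)$ (see Kort and Bertsekas [6] and Luque [7]). Fukushima and Qi [3] obtained superlinear convergence by a Newton method for $F$, under a regularity condition which forces the minimizer to be unique.

Conjugate gradient (CG) methods for $F$ need no matrices. Yuan, Wei and Li [13] adapted the three-term PRP direction of Zhang, Zhou and Li [15] to (1.2). Yuan and Wei [12] combined such a direction with a secant vector containing function values (see [10,11]) and with the nonmonotone line search of Zhang and Hager [14]. Their theorem states that the gradients tend to zero and that accumulation points are optimal. Zhou [16] gave an R-linearly convergent hybrid CG method and applied an inexact version of it to (1.2). Three-term proximal methods for composite problems are studied in [4]. We know of no superlinear rate or finite termination theorem for a three-term CG method applied to (1.2) under (1.3).

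The experiments in [12] start each line search at the steplength $\lambda$. When this step is accepted, the new iterate is the proximal point plus a CG correction. Does the correction preserve the finite termination and the order of the proximal point method? In general it preserves neither, and we determine how much is lost. The results below are for exact proximal points, first trial step $\lambda$, and Armijo constant $\sigma<1/2$ or averaging parameter $\rho\ge1/3$. The values $\sigma=0.8$ and $\rho=0.5$ used in [12] are covered.

- Under growth of order $q\in[1,2)$, every infinite run converges Q-superlinearly to a minimizer $x^*$, and $\limsup\|x_k-x^*\|^{1/k^2}\le3^{-1/2}$ (Theorem 4.1).
- The constant $3^{-1/2}$ is attained by a function on $\Re^2$ with weak sharp minima (Theorem 5.1).
- If the minimizer is unique and $1<q<2$, the R-order is at least $(1+\sqrt{4\nu-3})/2$, and this order is attained (Theorems 4.2 and 5.3).
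- For polyhedral $f$, every run is finite if $\dim S\le1$ or $n\le2$ (Theorem 4.3).
- For every other pair $(n,\dim S)$, some polyhedral function has an infinite run whose R-order is the golden ratio (Theorem 5.2).

Section 2 collects the facts from convex analysis that we need, and Sect. 3 states the algorithm. The convergence theorems are proved in Sect. 4 and the matching examples are constructed in Sect. 5. The last section concludes. The norm $\|\cdot\|$ is Euclidean, and $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Results of convex analysis

Replacing $f$ by $\lambda(f-f^*)$ and $\lambda$ by $1$ does not change $p(x)$. We therefore take $\lambda=1$ and $f^*=0$ in all proofs. Let $g=\nabla F$, and let $\Pi$ be the projection onto $S$. The following properties are standard [5].

(i) We have $g(x)=x-p(x)$ and $F(x)=f(p(x))+\frac12\|g(x)\|^2$.

(ii) A point $p$ equals $p(x)$ if and only if $x-p\in\partial f(p)$. In particular, $g(x)=0$ if and only if $x\in S$.

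(iii) The maps $p$, $g$ and $\Pi$ are nonexpansive. Hence

$$F(x+d)\le F(x)+g(x)^Td+\tfrac12\|d\|^2.\tag{2.1}$$

The next proposition compares the proximal point with the projection. Its first estimate is the classical one behind [2,6,7].

**Proposition 2.1** *Let (1.3) hold with $1\le q<2$. Put $\nu=1/(q-1)$ if $q>1$ and $\nu=2$ if $q=1$. As $r=\|g(x)\|\to0$,*

$$\mathrm{dist}(p(x),S)=O(r^\nu),\qquad f(p(x))=O(r^{1+\nu}),\qquad\|p(x)-\Pi(x)\|=O(r^{(1+\nu)/2}).\tag{2.2}$$

*If $q=1$ and $r<\mu$, then $p(x)=\Pi(x)$.*

*Proof* Write $p=p(x)$, $z=\Pi(p)$ and $e=\|p-z\|$, and let $r<\mu\delta^{q-1}$. The subgradient inequality gives $f(p)\le re$. If $e>\delta$, then (1.3) and convexity on the segment $[z,p]$ give $f(p)\ge\mu\delta^{q-1}e$, which is impossible. Thus $\mu e^q\le f(p)\le re$. This proves the first two estimates, and it gives $e=0$ when $q=1$.

Let $\bar x=\Pi(x)$. We have

$$\|p-\bar x\|^2=(x-\bar x)^T(p-z)+(x-\bar x)^T(z-\bar x)+(x-p)^T(\bar x-p).$$

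The second term is nonpositive because $z\in S$. The third is at most $f(\bar x)-f(p)\le0$. Since $\|x-\bar x\|\le r+e$, we get $\|p-\bar x\|^2\le(r+e)e$, and the remaining claims follow. □

We say that $x_k\to x^*$ with *R-order at least* $\omega>1$ if $-\log\|x_k-x^*\|\ge c\,\omega^k$ for some $c>0$ and all large $k$. The R-order is *exactly* $\omega$ if $-\log\|x_k-x^*\|\asymp\omega^k$ for large $k$. Orders are computed as for the secant method.

**Proposition 2.2** *Let $c>0$, let $\omega>1$ solve $\omega^2=\omega+c$, and let $0<a_k\to0$. If $a_{k+1}=O(a_ka_{k-1}^c)$, then $\{a_k\}$ has R-order at least $\omega$. If $a_{k+1}\asymp a_ka_{k-1}^c$, its R-order is exactly $\omega$.*

*Proof* Put $L_k=-\log a_k$. In the first case $L_{k+1}\ge L_k+cL_{k-1}-C$ for some $C>0$. The numbers $L_k'=L_k-C/c$ are eventually positive and satisfy $L'_{k+1}\ge L'_k+cL'_{k-1}$. By induction they eventually dominate a positive multiple of $\omega^k$. The upper bound in the second case follows in the same way from $L_k+C/c$. □

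## 3 Motivation and algorithm

Write $p_k=p(x_k)$, $g_k=g(x_k)$, $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The direction of [12] is

$$d_{k+1}=-g_{k+1}+w_{k+1},\qquad w_{k+1}=\frac{(g_{k+1}^Ty_k^*)d_k-(d_k^Tg_{k+1})y_k^*}{D_k},\tag{3.1}$$

where $D_k=\max\{2\|d_k\|\|y_k^*\|,\|g_k\|^2\}$, $y_k^*=y_k+A_ks_k$ and

$$A_k=\max\Big\{0,\frac{(g_{k+1}+g_k)^Ts_k+3(F_k-F_{k+1})}{\|s_k\|^2}\Big\}.$$

Since our question concerns exact termination, we set the proximal tolerances and the stopping tolerance of [12] to zero.

**Algorithm 3.1** (Yuan and Wei [12], with exact proximal points)

*Step 0.* Choose $x_0\in\Re^n$, $s>0$, $\sigma\in(0,1)$ and $\rho\in[0,1]$. Put $E_0=1$, $J_0=F_0$, $w_0=0$, $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

*Step 1.* Let $\alpha_k$ be the largest $\alpha\in\{s,s/2,s/4,\ldots\}$ with

$$F(x_k+\alpha d_k)\le J_k+\sigma\alpha g_k^Td_k.\tag{3.2}$$

*Step 2.* Put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

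*Step 3.* Put $E_{k+1}=\rho E_k+1$, $\rho_k=1-1/E_{k+1}$ and $J_{k+1}=\rho_kJ_k+(1-\rho_k)F_{k+1}$.

*Step 4.* Compute $d_{k+1}$ from (3.1), increase $k$ by one and return to Step 1.

**Remark** The weights satisfy $\rho_k\ge\rho/(1+\rho)$ and $\rho_k\to\rho$. The normalization of Sect. 2 leaves the iterates unchanged if $s$ is replaced by $s/\lambda$. Thus $s=\lambda$ becomes $s=1$, and a unit step reads

$$x_{k+1}=p_k+w_k.\tag{3.3}$$

Near a set of weak sharp minima, $p_k$ is already optimal. Everything then depends on how the correction $w_k$ reproduces itself.

## 4 Properties and local convergence

The theorems of this section use the following hypotheses.

**Assumption A** (i) The function $f$ has growth of order $q$ for some $q\in[1,2)$.

(ii) We have $s=\lambda$, and $\sigma<1/2$ or $\rho\ge1/3$.

Some restriction like (ii) is necessary. For $f(x)=|x|$ and $|x_k|\le\lambda$, the iteration is $x_{k+1}=(1-\alpha_k/\lambda)x_k$. So the steplength $\lambda$ must be available, and (3.2) rejects it if $\rho=0$ and $\sigma>1/2$.

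From now on $s=\lambda=1$. We put

$$r_k=\|g_k\|,\qquad\tau_k=r_{k+1}/r_k,\qquad t_k=\|w_k\|/r_k,\qquad u_k=p_{k+1}-p_k.$$

By (3.1), $w_k\perp g_k$. Hence $g_k^Td_k=-r_k^2$ and $\|d_k\|^2=(1+t_k^2)r_k^2$.

The first lemma shows that the correction is driven by the movement of the proximal point. The function values affect only its denominator.

**Lemma 4.1** *The direction (3.1) satisfies*

$$w_{k+1}=\frac{(d_k^Tg_{k+1})u_k-(u_k^Tg_{k+1})d_k}{D_k}\tag{4.1}$$

*and*

$$t_{k+1}\le\frac{\|u_k\|\|d_k\|}{D_k},\qquad t_{k+1}\le\frac{\|u_k\|}{2\|s_k\|}\le\frac12.\tag{4.2}$$

*Suppose also that $\alpha_k=1$ and that $t_k$, $\tau_k$, $f(p_k)/r_k^2$ and $f(p_{k+1})/r_k^2$ are at most $\eta$. Then, for small $\eta$ and with an absolute implied constant,*

$$D_k=(3+O(\eta))r_k^2.\tag{4.3}$$

*Proof* We have $y_k^*=(1+A_k)s_k-u_k$. The numerator in (3.1) is linear in $y_k^*$ and vanishes on multiples of $d_k$. This gives (4.1).

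The norm of the matrix $ab^T-ba^T$ is the area $|a\wedge b|$ of the parallelogram spanned by $a$ and $b$. The first bound in (4.2) follows. Moreover,

$$\alpha_k|d_k\wedge y_k^*|=|s_k\wedge y_k^*|=\frac{|u_k\wedge y_k^*|}{1+A_k}\le\|u_k\|\|y_k^*\|\le\frac{\|u_k\|D_k}{2\|d_k\|}.$$

Together with $\|u_k\|\le\|s_k\|$, this gives the other bounds.

Under the additional hypotheses, both $s_k=d_k$ and $y_k$ equal $-g_k+O(\eta r_k)$, and $F_k-F_{k+1}=(\frac12+O(\eta))r_k^2$. Thus $A_k=\frac12+O(\eta)$ and $y_k^*=-\frac32g_k+O(\eta r_k)$, which proves (4.3). □

For $n=2$ we write $(a,b)^\perp=(-b,a)$, and (4.1) becomes

$$w_{k+1}=\frac{\det(d_k,u_k)}{D_k}\,g_{k+1}^\perp.\tag{4.4}$$

**Lemma 4.2** *Algorithm 3.1 with $s=\lambda=1$ is well defined, with $F_k\le J_k$ and $\alpha_k\ge\frac45(1-\sigma)$. In an infinite run, $r_k\to0$.*

*Proof* By (2.1),

$$F(x_k+\alpha d_k)\le F_k-\alpha r_k^2+\tfrac12\alpha^2(1+t_k^2)r_k^2.\tag{4.5}$$

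Suppose that $F_k\le J_k$. Since $t_k\le1/2$, every $\alpha\le\frac85(1-\sigma)$ satisfies (3.2), and the bound on $\alpha_k$ follows. Also $F_{k+1}\le J_k$, so $F_{k+1}\le J_{k+1}$. Finally, (4.5) and $\alpha_k\le1$ give $F_{k+1}\le F_k-\frac38\alpha_kr_k^2$. Therefore $\sum r_k^2<\infty$. □

The next lemma is the place where the memory of the line search is useful.

**Lemma 4.3** *Let Assumption A hold and let the run be infinite. With $\kappa=(\nu-1)/2$,*

$$\|u_k\|\le\alpha_kt_kr_k+O(r_k^{1+\kappa}).\tag{4.6}$$

*Moreover, $t_k\to0$, and $\alpha_k=1$ for all large $k$.*

*Proof* The point $x_k+\alpha_k(\Pi(x_k)-x_k)$ has projection $\Pi(x_k)$. Its difference from $x_{k+1}$ has norm $\alpha_k\|w_k+p_k-\Pi(x_k)\|$. Hence

$$\|u_k\|\le\alpha_k\|w_k\|+2\|p_k-\Pi(x_k)\|+\|p_{k+1}-\Pi(x_{k+1})\|.$$

Since $r_{k+1}\le r_k+\|s_k\|\le3r_k$, Proposition 2.1 gives (4.6). By (4.2) and Lemma 4.2 we get $t_{k+1}\le t_k/2+o(1)$, so $t_k\to0$.

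By (2.2), $F_k=(\frac12+o(1))r_k^2$. Thus (4.5) gives, uniformly for $\alpha\in(0,1]$,

$$F(x_k+\alpha d_k)\le\big((1-\alpha)^2+o(1)\big)F_k.\tag{4.7}$$

Put $\gamma_k=J_k/F_k-1\ge0$, $\gamma=\liminf\gamma_k$ and $a=\liminf\alpha_k$. Suppose that $a\le1/2$. The steplengths take finitely many values, so $\alpha_k\ge a$ for all large $k$, with equality infinitely often. When equality holds, the trial step $2a$ has been rejected. By (3.2) and (4.7),

$$\gamma\le4a(a-1+\sigma)\le4a^2.$$

If $\sigma<1/2$, the middle expression is negative, a contradiction.

Now let $\rho\ge1/3$. Step 3 gives $\gamma_{k+1}=\rho_k\big((1+\gamma_k)F_k/F_{k+1}-1\big)$. Taking lower limits and using (4.7), we obtain

$$\gamma\ge\frac13\Big(\frac{1+\gamma}{(1-a)^2}-1\Big).$$

Since $3(1-a)^2-1\le2(1-2a)$ for $0<a\le1/2$, it follows that

$$a(2-a)\le\gamma\big(3(1-a)^2-1\big)\le8a^2(1-2a)\le a.$$

This is again a contradiction. Hence $a=1$. □

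We can now prove the general rate.

**Theorem 4.1** *Let Assumption A hold. Every infinite run of Algorithm 3.1 converges Q-superlinearly to a point $x^*\in S$, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k^2}\le3^{-1/2}.$$

*Proof* For large $k$, (3.3) and (2.2) give

$$r_{k+1}\le\mathrm{dist}(x_{k+1},S)\le t_kr_k+O(r_k^\nu).\tag{4.8}$$

Thus $\tau_k\to0$. Since $\|s_k\|=(1+o(1))r_k$, the iterates converge to some $x^*\in S$, and

$$\|x_k-x^*\|=(1+o(1))r_k.\tag{4.9}$$

So the convergence is Q-superlinear.

By (4.3), $D_k=(3+o(1))r_k^2$. The first bound in (4.2) and (4.6) then give

$$t_{k+1}\le(\tfrac13+o(1))t_k+O(r_k^\kappa).$$

Let $\zeta_k=t_k+r_k^{\kappa/2}$. Both $r_k^\kappa$ and $r_{k+1}^{\kappa/2}$ are $o(\zeta_k)$, so $\zeta_{k+1}\le(\frac13+o(1))\zeta_k$. By (4.8), $\tau_k\le\zeta_k$ for large $k$. Hence $\log\tau_k\le-k\log3+o(k)$, and summation gives $\log r_k\le-\frac12k^2\log3+o(k^2)$. □

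In particular, a given run meets the test $\|g_k\|<\epsilon$ within $(1+o(1))\sqrt{2\log_3(1/\epsilon)}$ iterations as $\epsilon\to0$. A unique minimizer gives a faster rate, because the proximal points cannot move along $S$.

**Theorem 4.2** *Let Assumption A hold with $1<q<2$ and $S=\{x^*\}$. Every infinite run has R-order at least*

$$\omega=\frac{1+\sqrt{4\nu-3}}2,\qquad\nu=\frac1{q-1}.\tag{4.10}$$

*Proof* By (2.2), $\|u_{k-1}\|\le\|p_k-x^*\|+\|p_{k-1}-x^*\|=O(r_{k-1}^\nu)$. So (4.2) gives $t_k=O(r_{k-1}^{\nu-1})$, and (4.8) gives $r_{k+1}=O(r_kr_{k-1}^{\nu-1})$. The result follows from Proposition 2.2 and (4.9). □

**Theorem 4.3** *Let Assumption A hold with $q=1$. Suppose that $\dim S\le1$, or that $n\le2$ and $S$ is polyhedral. Then every run of Algorithm 3.1 is finite.*

*Proof* Suppose that a run is infinite, and translate its limit to $0$. All indices below are large. We have $p_k=\Pi(x_k)$ and $x_{k+1}=p_k+w_k\notin S$. Thus $w_k\ne0$ for all such $k$, and (4.1) shows that $u_k\ne0$ too. Nonexpansiveness of $\Pi$ gives $\|u_k\|\le\|w_k\|$. Therefore, by (4.2),

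$$\|u_{k+1}\|\le t_{k+1}r_{k+1}\le\tfrac12\tau_k\|u_k\|.$$

Since $p_k=-\sum_{j\ge k}u_j$, it follows that $\|p_k\|=(1+o(1))\|u_k\|$. Using $\|u_k\|\le t_kr_k$ and (4.9), we obtain

$$0<\|p_k\|/\|x_k\|\to0.\tag{4.11}$$

In both cases $S$ is polyhedral. Near $0$ it coincides with a closed convex cone $T$, and $\Pi$ coincides with the projection $\Pi_T$. In particular, $p_k\perp g_k$.

We claim that $w_k$ is a multiple of $p_k$. If $n\le2$, this holds because both vectors are orthogonal to $g_k\ne0$. If $\dim S\le1$, then $u_{k-1}$ is a multiple of $p_k$, so $u_{k-1}^Tg_k=0$ and the claim follows from (4.1).

Let $e=p_k/\|p_k\|$. Since $x_{k+1}$ is a multiple of $e$ and lies outside $T$, we have $x_{k+1}=-\|x_{k+1}\|e$. Hence

$$\|p_{k+1}\|/\|x_{k+1}\|=\|\Pi_T(-e)\|.$$

The vector $e$ lies on the boundary of $T$, and in both cases this boundary contains at most two unit vectors. So the left side takes at most two values, which contradicts (4.11). □

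## 5 Worst-case results

We now show that the three theorems are sharp. Throughout this section, $\sigma$ and $\rho$ are arbitrary parameters satisfying Assumption A(ii).

A *unit orbit* of a convex function $\phi$ is an infinite sequence $(x_k,d_k)$ such that $g_k\ne0$, $x_{k+1}=x_k+d_k$, and $d_{k+1}$ is given by (3.1), with all quantities computed for $\phi$. We allow $d_0=-g_0+w_0$ with any $w_0\perp g_0$. Lemma 4.1 applies to unit orbits.

The following lemma turns an orbit into an actual run, which starts with $w_0=0$ and obeys the line search.

**Lemma 5.1** *Let $\phi:\Re^n\to\Re$ be convex, with growth of order $q$, minimum value $0$, and a bounded solution set $S_\phi\ni0$. Suppose that $\phi$ has a unit orbit with*

$$0<t_k\to0,\qquad\tau_k\to0,\qquad\|p_k\|=o(r_k).\tag{5.1}$$

*Then there are a convex function $f$ and a starting point for which Algorithm 3.1, after finitely many steps, follows a tail of this orbit. The function $f$ has growth of order $q$, its solution set has dimension $\dim S_\phi$, and it is polyhedral if $\phi$ is.*

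*Proof* Take a large index $K$ and put

$$r=r_K,\qquad v=\frac1{\sqrt2}\Big(\frac{g_K}r-\frac{w_K}{\|w_K\|}\Big).$$

For a number $L\in[r/(6t_K),\,r/(2t_K)]$ to be chosen below, define

$$\psi(x)=\min_z\{\phi(z)+r\|x-z\|_1\},\qquad\ell(x)=L(v^Tx-r/2),\qquad f=\max\{\psi,\ell\}.$$

Note that $r/L\to0$ as $K\to\infty$.

*Properties of $f$.* The function $f$ is convex, and it is polyhedral if $\phi$ is [8, Sect. 19]. Its solution set is $S=S_\phi\cap\{\ell\le0\}$. Since $\ell(0)<0$, we have $\dim S=\dim S_\phi$.

Let $\mathrm{dist}(x,S)$ be small, and put $e=\mathrm{dist}(x,S_\phi)$. Separating the cases $\|x-z\|\ge e/2$ and $\|x-z\|<e/2$ gives

$$f(x)\ge\psi(x)\ge\min\{re/2,\ \mu(e/2)^q\}.$$

So $e=O(f(x)^{1/q})$. The projection $\bar x$ of $x$ onto $S_\phi$ satisfies $\ell(\bar x)\le f(x)+Le$. Because $S_\phi$ is bounded and $\ell(0)<0$, moving $\bar x$ toward $0$ by a distance $O(f(x)+e)$ brings it into $S$. Hence $\mathrm{dist}(x,S)=O(f(x)^{1/q})$, which is growth of order $q$.

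*The tail is unchanged.* For $k\ge K$ we have $\|g_k\|_\infty\le r$. Therefore

$$\phi(p_k)+g_k^T(x-p_k)\le\psi(x)\le\phi(x)\quad\text{for all }x.$$

Also $\ell(p_k)\le0$ by (5.1). Thus $f(p_k)=\phi(p_k)$ and $g_k\in\partial f(p_k)$. So $p_k$, $g_k$ and $F_k$ are the same for $f$ as for $\phi$. We also note that $f(p_k)\le r_k\|p_k\|=o(r_k^2)$.

*Reaching the tail.* For $\theta\ge0$ and large $K$,

$$\ell(x_K+\theta v)\ge L(r/6+\theta)\ge\sqrt n\,r(2r+\theta)\ge\psi(x_K+\theta v).$$

Hence the points $z_j=x_K+jLv$ satisfy

$$p(z_j)=z_{j-1},\qquad g(z_j)=Lv,\qquad F(z_j)=\ell(z_{j-1})+L^2/2\qquad(j\ge1).$$

Start at $z_M$ with $M\ge2$, and suppose for the moment that all steps are unit steps. By (4.1), the corrections vanish at $z_M,\ldots,z_1$. In the step from $z_1$ to $x_K$, the direction is $-Lv$ and the proximal point moves by $-g_K$. So (4.1) produces the correction

$$\frac{Lr^2}{\sqrt2\,D(L)}\,\frac{w_K}{\|w_K\|},$$

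where the denominator $D(L)$ is continuous in $L$. Since $f(x_K)\le Lr$, (4.3) gives $D(L)=(3+O(r/L))L^2$. The norm of this correction exceeds $t_Kr$ at $L=r/(6t_K)$ and is below $t_Kr$ at $L=r/(2t_K)$. We choose $L$ so that the correction equals $w_K$.

*The line search.* Each step from $z_j$ with $j\ge2$ lowers $F$ by $L^2$, so it is accepted. Along these steps the numbers $\Delta_i=(J_i-F(z_{M-i}))/L^2$ obey

$$\Delta_0=0,\qquad\Delta_{i+1}=\rho_i(\Delta_i+1).$$

They are nonnegative, and $\liminf\Delta_i\ge1/2$ if $\rho\ge1/3$. Under Assumption A(ii) we can therefore fix $M$, independently of $K$, so that $\sigma'=\frac12+\Delta_{M-1}>\sigma$. The reference value at $z_1$ is at least $\sigma'L^2$, while $F(x_K)=o(L^2)$. So the step to $x_K$ is accepted for large $K$.

At $x_k$ with $k\ge K$, we need the reference value to be at least $F_{k+1}+\sigma r_k^2=(\sigma+o(1))r_k^2$. That value is always at least $r_k^2/2$, which suffices if $\sigma<1/2$. If $\rho\ge1/3$, then $\rho_i\ge1/4$, so the value is at least one eighth of the squared norm of the preceding gradient. This norm is $L$ or $r_{k-1}$, and its ratio to $r_k$ is uniformly large when $K$ is large. Thus every later unit step is accepted as well. □

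Under (5.1) we have $x_k\to0$ and $\|x_k\|=(1+o(1))r_k$. It remains to construct suitable unit orbits.

### 5.1 Weak sharp minima in the plane

**Theorem 5.1** *Let Assumption A(ii) hold. There is a convex function on $\Re^2$ with weak sharp minima for which Algorithm 3.1 has an infinite run with*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k^2}=3^{-1/2}.$$

*Proof* We construct the orbit first and the solution set afterwards. Let $\chi_k=(-1)^k$ and $b_k=1/(k+k_0)$, with $k_0$ large. We look for vectors

$$g_k=G_k(\chi_kb_k,1),\qquad w_k=W_k(-\chi_k,b_k),\qquad u_k=U_k(-\chi_k,b_{k+1})$$

with positive $G_k$, $W_k$ and $U_k$. Then $w_k\perp g_k$ and $t_k=W_k/G_k$. Start with $G_0=1/2$ and a small $t_0>0$.

Equation (3.3) means $w_k=u_k+g_{k+1}$. It holds if we define

$$G_{k+1}=\frac{b_k-b_{k+1}}{1-b_{k+1}^2}W_k,\qquad U_k=\frac{1-b_kb_{k+1}}{1-b_{k+1}^2}W_k.\tag{5.2}$$

Compute $D_k$ from $s_k=d_k=-g_k+w_k$ and $F_j=r_j^2/2$. Then (4.4) holds if we define

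$$W_{k+1}=\frac{G_{k+1}U_k}{D_k}\big[(1+b_kb_{k+1})G_k-(b_k-b_{k+1})W_k\big].$$

The calculation proving (4.3) now gives

$$t_{k+1}=\big(\tfrac13+O(b_k+t_k)\big)t_k.$$

By induction, $0<t_{k+1}\le t_k/2$ and $0<G_{k+1}\le G_k/2$. Hence $\log t_k=-k\log3+o(k)$. By (5.2), $\tau_k=(1+o(1))t_k/k^2$, and so

$$\log r_k=-\tfrac12k^2\log3+o(k^2).\tag{5.3}$$

Put $p_k=-\sum_{i\ge k}u_i$ and $x_k=p_k+g_k$, and let $S_\phi$ be the closed convex hull of the points $p_k$. We check that $g_k^T(p_j-p_k)\le0$ for all $j$, using

$$g_k^Tu_i=G_kU_i(b_{i+1}-\chi_i\chi_kb_k).$$

This number is nonnegative for $i<k$, which settles the case $j<k$. For $j>k$, the inequalities $U_i\le W_i\le G_i$ and (5.2) give

$$\sum_{i>k}U_i\le2G_{k+1}\le4(b_k-b_{k+1})U_k.$$

Consequently,

$$\frac{g_k^T(p_j-p_k)}{G_k}\le-(b_k-b_{k+1})U_k+2b_k\sum_{i>k}U_i\le(8b_k-1)(b_k-b_{k+1})U_k\le0.$$

So $g_k$ is normal to $S_\phi$ at $p_k$. Since $r_k\le1$, it is a subgradient of $\phi=\mathrm{dist}(\cdot,S_\phi)$ at $p_k$. We have thus built a unit orbit of $\phi$. It satisfies (5.1), because $\|p_k\|=O(W_k)$. Lemma 5.1 and (5.3) finish the proof. □

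Growth of order $1$ implies growth of every higher order, so Theorem 4.1 is sharp for each $q\in[1,2)$.

The example also measures the effect of the function values. If $A_k$ is replaced by $0$, the constant $3$ in (4.3) becomes $2$. The proofs of Theorems 4.1 and 5.1 then give $2^{-1/2}$ in place of $3^{-1/2}$. Here the function values help by damping the CG correction.

### 5.2 Polyhedral functions

**Theorem 5.2** *Let Assumption A(ii) hold, and let $n\ge3$ and $2\le m\le n$. There is a polyhedral convex function on $\Re^n$ with $\dim S=m$ for which Algorithm 3.1 has an infinite run of R-order exactly $(1+\sqrt5)/2$.*

*Proof* It suffices to treat $n=3$. Indeed, we can add variables on which $f$ does not depend, or variables which enter through an added absolute value, and start them at zero.

Let $c=\sqrt3/2$ and

$$e_k=\big(c,\tfrac12(-1)^k,0\big),\qquad v_k=\big(-\tfrac12,c(-1)^k,0\big),\qquad z=(0,0,1).$$

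Each triple $(e_k,v_k,z)$ is orthonormal, and

$$e_k^Te_{k+1}=\tfrac12,\qquad v_k^Te_{k+1}=v_{k+1}^Te_k=-c,\qquad v_k^Tv_{k+1}=-\tfrac12.$$

Let $S_\phi$ be the convex hull of $0,e_0,e_1$ if $m=2$, and of $0,e_0,e_1,-z$ if $m=3$. Let $\phi$ be twice the $\ell_1$-distance to $S_\phi$. We seek an orbit whose proximal points alternate between the edges $[0,e_0]$ and $[0,e_1]$.

Write $x_k=P_ke_k+H_kv_k+Z_kz$. Suppose that $0<P_k\le1$, that $H_k,Z_k>0$, and that $H_k^2+Z_k^2\le4$. Then $H_kv_k+Z_kz$ is normal to $S_\phi$ at $P_ke_k$ and is a subgradient of $\phi$ there. Hence

$$p_k=P_ke_k,\qquad g_k=H_kv_k+Z_kz.\tag{5.4}$$

Until the signs have been checked, we regard (5.4) as the definition of $p_k$ and $g_k$. Put

$$\pi_k=\frac{P_k}{r_k},\qquad h_k=\frac{H_k}{r_k},\qquad\xi_k=\frac{P_{k+1}}{P_k\tau_k^2}=\frac{\pi_{k+1}}{\pi_k\tau_k}.$$

Fix a small $\eta>0$ and let $\eta_k=2^{-k}\eta$. We shall maintain the conditions

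$$\begin{gathered}x_{k+1}\perp g_k,\qquad0<\pi_k,\tau_k\le\eta_k,\qquad\tfrac1{10}\le\xi_k\le1,\\h_j\ge\tfrac12,\qquad Z_j/r_j\ge\tfrac13\qquad(j=k,k+1).\end{gathered}\tag{5.5}$$

All implied constants below are absolute.

*One step.* Assume (5.5) for the indices $0,\ldots,k$. Since $w_k=x_{k+1}-p_k$, we have $t_k\le3\eta_k$. So $D_k=(3+O(\eta_k))r_k^2$. Substituting $d_k=y_k+u_k$ into (4.1) gives

$$x_{k+2}=(1+b_k)p_{k+1}-b_kp_k+a_k(g_k-g_{k+1}),\tag{5.6}$$

where $a_k=u_k^Tg_{k+1}/D_k$ and $b_k=y_k^Tg_{k+1}/D_k$.

We have $u_k^Tg_{k+1}=cP_kH_{k+1}$. The relation $x_{k+1}\perp g_k$ gives $g_k^Tg_{k+1}=cH_kP_{k+1}=O(\eta_k)r_{k+1}^2$. Therefore

$$a_k=\big(\tfrac c3+O(\eta_k)\big)h_{k+1}\pi_k\tau_k,\qquad b_k=\big(\tfrac13+O(\eta_k)\big)\tau_k^2.$$

In particular, $P_{k+1}=O(\eta_k)a_kr_k$. The part of (5.6) orthogonal to $e_k=e_{k+2}$ is thus $g_{k+2}=a_k(g_k+O(\eta_kr_k))$. It follows that

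$$\frac{g_{k+2}}{r_{k+2}}=\frac{g_k}{r_k}+O(\eta_k),\qquad\frac{\pi_k}8\le\tau_{k+1}\le\frac{\pi_k}2.\tag{5.7}$$

The $e_k$-component of (5.6) is $P_{k+2}=\frac12(1+b_k)P_{k+1}-b_kP_k+ca_kH_{k+1}$. Dividing by $P_{k+1}\tau_{k+1}^2$, we find

$$\xi_{k+1}=\frac{\frac12\xi_k-\frac13+\frac14h_{k+1}^2+O(\eta_k)}{\xi_k\tau_{k+1}^2}.$$

Since $\frac12\le h_{k+1}\le1$, for small $\eta$ we have

$$\xi_k=\tfrac1{10}\ \Longrightarrow\ \xi_{k+1}<0,\qquad\qquad\xi_k=1\ \Longrightarrow\ \xi_{k+1}>1.\tag{5.8}$$

*Choice of the orbit.* We use a standard shooting argument. For $\theta\in[0,1]$, let

$$x_0=\eta e_0+v_0+z,\qquad x_1=\theta\eta^3e_1+\eta v_1+\big(\tfrac12\eta+c\theta\eta^3\big)z,\qquad d_0=x_1-x_0.$$

Then $x_1\perp g_0$ and $0<\pi_0,\tau_0\le\eta$. The pairs $(h_j,Z_j/r_j)$ for $j=0,1$ equal $(1,1)/\sqrt2$ and $(2,1)/\sqrt5+O(\eta)$. Also $\xi_0=(\frac85+O(\eta))\theta$. So there is a closed interval $I_0$ of parameters on which (5.5) holds for $k=0$, and which $\xi_0$ maps onto $[\frac1{10},1]$.

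Suppose that (5.5) holds up to the index $k$ on a closed interval $I_k$, and that $\xi_k$ maps $I_k$ onto $[\frac1{10},1]$. The point $x_{k+2}$ and the number $\xi_{k+1}$ depend continuously on $\theta\in I_k$. By (5.8), there is a closed subinterval $I_{k+1}$ which $\xi_{k+1}$ maps onto $[\frac1{10},1]$.

The other conditions for the index $k+1$ also hold on $I_{k+1}$. First, $x_{k+2}=p_{k+1}+w_{k+1}$ is orthogonal to $g_{k+1}$. Second, $0<\pi_{k+1}=\xi_k\pi_k\tau_k\le\eta_{k+1}$, and $0<\tau_{k+1}\le\eta_{k+1}$ by (5.7). Third, (5.7) shows that the total change of $g_j/r_j$ along the even indices, or along the odd ones, is $O(\sum\eta_j)=O(\eta)$. This preserves the last two conditions.

Choose $\theta\in\bigcap_kI_k$. We obtain a unit orbit satisfying (5.1), where $t_k>0$ because $x_{k+1}\notin S_\phi$. By (5.5) and (5.7),

$$\tau_{k+2}\asymp\pi_{k+1}\asymp\pi_k\tau_k\asymp\tau_{k+1}\tau_k.$$

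Proposition 2.2 gives $-\log\tau_k\asymp((1+\sqrt5)/2)^k$. By summation, the same holds for $-\log r_k$. Lemma 5.1 completes the proof. □

### 5.3 Unique minimizers

**Theorem 5.3** *Let Assumption A(ii) hold and let $1<q<2$. There is a convex function on $\Re^2$, with a unique minimizer and growth of order $q$, for which Algorithm 3.1 has an infinite run whose R-order is exactly the number $\omega$ in (4.10). Moreover, $\omega<\nu$.*

*Proof* Let

$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\phi(x)=\frac1q(x^TB^{-1}x)^{q/2}.$$

The relation $g\in\partial\phi(p)$ is equivalent to $p=(g^TBg)^{(\nu-1)/2}Bg$. Hence $\|p_k\|\asymp r_k^\nu$ and $\phi(p_k)=O(r_k^{1+\nu})$. For $g=(a,b)$ we have $\det(g,Bg)=a^2-b^2$. Therefore

$$|\det(g_k,p_k)|\asymp r_k^{1+\nu}\tag{5.9}$$

as long as $g_k$ makes an angle of at most $\pi/8$ with a coordinate axis. The implied constants in this proof depend only on $q$.

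Put $\beta=\min\{1,\nu-1\}$ and $\eta_k=2^{-k}\eta$, with $\eta$ small. We maintain this angle condition together with

$$0<t_k^\beta\le\eta_k^2,\qquad r_k^{\nu-1}\le\eta_kt_k.\tag{5.10}$$

For $k=0$, take $g_0=(r_0,0)$ and $w_0=(0,t_0r_0)$, choosing first $t_0$ and then $r_0$ small.

Assume the conditions up to the index $k$. Then $\|p_k\|=O(\eta_k)\|w_k\|$, so $r_{k+1}\le\|x_{k+1}\|\le2t_kr_k$ and $\|p_{k+1}\|=O(\eta_kr_k^\nu)$. Hence

$$g_{k+1}=w_k+p_k-p_{k+1}=w_k+O(\eta_k\|w_k\|).$$

Thus $r_{k+1}\asymp t_kr_k$, and the angle between $g_k$ and $g_{k+1}$ is $\pi/2+O(\eta_k)$. These errors sum to $O(\eta)$, so the angle condition persists.

Next, $d_k=-g_k+O(\eta_kr_k)$ and $u_k=-p_k+O(\eta_kr_k^\nu)$. By (4.3), (4.4) and (5.9),

$$t_{k+1}=\frac{|\det(d_k,u_k)|}{D_k}\asymp r_k^{\nu-1}.$$

It follows that $0<t_{k+1}=O(\eta_k)t_k$ and $r_{k+1}^{\nu-1}/t_{k+1}\asymp t_k^{\nu-1}\le\eta_k^2$. For small $\eta$, this gives (5.10) at the index $k+1$.

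The resulting unit orbit satisfies (5.1) and $r_{k+2}\asymp r_{k+1}r_k^{\nu-1}$. Proposition 2.2 and Lemma 5.1 give the required run. Finally, $\omega<\nu$ because $\nu^2-\nu-(\nu-1)=(\nu-1)^2>0$. □

## 6 Conclusion

We have compared the modified PRP algorithm of [12] with the proximal point method, using exact proximal points and Assumption A. The line search eventually accepts the steplength $\lambda$, and every infinite run converges Q-superlinearly. The CG correction nevertheless has a cost. It can lower the order $\nu$ to $(1+\sqrt{4\nu-3})/2$ at a unique minimizer. It can also replace finite termination by the rate $3^{-k^2/2+o(k^2)}$ at weak sharp minima. For polyhedral functions, the dimensions guarantee finite termination exactly when $\dim S\le1$ or $n\le2$.

For weak sharp minima there is a simple remedy. At any sufficiently late iteration, a restart with $d_k=-g_k$ has the optimal trial point $p_k$. This point passes the line search, since the corrected trial point does, and the run ends.

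Our examples use specially chosen functions and starting points, and we do not claim that they are typical. The slowest rate within the polyhedral class and the effect of inexact proximal points are not determined here.
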